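\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\QED}{{\em Q.E.D.}}
\begin{document}

\title{The price in additions of approaching Winograd's bound with nested DFT algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nested, or Winograd type, DFT algorithm consists of additions, one stage of multiplications, and further additions. No scalings are allowed in the additive stages. The least number $\mu(N)$ of irrational multipliers in such an algorithm is below $2N$, but the known algorithms attaining it need very many additions. We bound this cost from both sides. For $N$ a power of two, every nested algorithm with $\mu(N)+s$ multiplications needs $\Omega(N^2/(s+1))$ additions. For other prime powers the same holds up to a factor $(\log\log N)^2$. On the other hand, for every $N$ there is a nested algorithm with $(8+o(1))N$ multiplications and $N\log^{O(1)}N$ additions. With $O_\varepsilon(N)$ multiplications the number of additions is $O_\varepsilon(N\log^{1+\varepsilon}N)$. For an infinite class of sizes, $O(N)$ multiplications and $O(N\log N)$ additions suffice. The main tool is an exact transformation of a one-dimensional polynomial product into a multidimensional one which only doubles the amount of data, asymptotically, although the number of dimensions is unbounded. No conjecture on primes is used.
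\end{abstract}

\section{Introduction}

The FFT \cite{ct} spends $O(N\log N)$ operations of each kind on an $N$-point DFT. Winograd found that fewer than $2N$ multiplications are enough when rational linear combinations are free \cite{w79,afw}. His algorithms, including the practical ones of \cite{w78}, have the form
\begin{equation}\label{ehd}
{\bf F}={\bf E}\cdot{\bf H}\cdot{\bf D},
\end{equation}
where ${\bf F}$ is the DFT matrix, ${\bf H}$ is diagonal, and ${\bf D}$, ${\bf E}$ are integer matrices realized by additions. We call such algorithms {\em nested}. The classical constructions offer two unattractive choices. Interpolation at rational points \cite{toom} attains Winograd's bound with about $N^2$ additions, and its iteration gives $O_\varepsilon(N)$ multiplications with $N^{1+\varepsilon}$ additions. Polynomial transforms \cite{nuss} keep the additions quasi-linear, but need about $N\log N$ multiplications.

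Stasi\'nski \cite{stas} took up the question of how far the multiplications can be reduced at a low total cost. He nested Rader modules \cite{rader} for primes such as $2^a3^b+1$. Under an unproved assumption on the density of these primes, he obtained infinite classes of sizes with $O(N\log N)$ additions and $O(N\log^c\log N)$ multiplications, $0<c\le1$, spread over a growing number of stages.

Recently the total number of operations has been brought below $N\log N$ \cite{oai}, and then, by Alman, to $O(N\sqrt{\log N})$; see \cite{ye} for an account. These bounds charge a multiplication by an arbitrary constant like an addition, and do not concern the form (\ref{ehd}).

In this paper the trade-off between the numbers $M$ of multiplications and $A$ of additions in (\ref{ehd}) is studied. The results, stated in full in section \ref{arith}, are as follows.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
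sizes & $M$ & $A$ & \\ \hline
powers of two & $\mu(N)+s$ & $\Omega(N^2/(s+1))$ necessary & Theorem 1\\
all & $(8+o(1))N$ & $N\log^{O(1)}N$ sufficient & Theorem 2\\
all & $O_\varepsilon(N)$ & $O_\varepsilon(N\log^{1+\varepsilon}N)$ sufficient & Theorem 2\\
an infinite class & $O(N)$ & $O(N\log N)$ sufficient & Theorem 3\\ \hline
\end{tabular}
\end{center}
Thus, for powers of two, a nested algorithm with quasi-linearly many additions cannot come within $N^{1-\varepsilon}$ of Winograd's bound, but it can come within a factor $4+o(1)$. In the upper bounds even a multiplication by $2$ in ${\bf D}$ or ${\bf E}$ is paid for by an addition.

The upper bounds rest on Algorithm 1 of section \ref{poly}. Harvey and van der Hoeven \cite{hh} pass from prime dimensions to slightly larger powers of two by an approximate Gaussian resampling. Algorithm 1 makes the same passage exactly, with small rational coefficients. It can be read as interpolation on a curve, in the manner of \cite{cc}, with multiple points \cite{ran}. The lower bound shows that every nearly minimal algorithm has a structure of low displacement rank \cite{kkm}. This forces a minor of ${\bf D}$ to be divisible by a high power of two, and Morgenstern's bound \cite{morg} then applies. The two longer proofs are in appendix \ref{proofs}.

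\section{Nesting}\label{nest}

Arithmetic is exact, and the multipliers are precomputed complex numbers. Subtractions count as additions, while copying, permutations and sign changes are free. Logarithms are to base $2$. Multiplication by a $b$-bit integer takes $O(b)$ additions. If a matrix with $M$ rows is computed with $A$ additions, then reversing the flow graph computes its transpose with at most $A+M$ additions.

All algebras below are commutative $\Q$-algebras with a fixed basis. Group algebras and residue rings of polynomials have their usual bases. The cyclotomic field $K_m=\Q(\zeta_m)$ has the power basis when $m$ is a prime power, and the tensor product of these bases in general.

An {\em encoding} of an algebra $\mathcal A$ into an algebra $\mathcal B$ is an integer matrix $e:\mathcal A\to\mathcal B$ for which there are an integer matrix $e^*:\mathcal B\to\mathcal A$, the {\em decoder}, and an integer $\Delta\ne0$ with
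\[
e^*\bigl(e(a)e(b)\bigr)=\Delta\,ab\qquad(a,b\in\mathcal A).
\]
It has three parameters:
\begin{itemize}
\item the {\em rate} is $\dim\mathcal B/\dim\mathcal A$;
\item the {\em weight} is the number of additions used for $e$, divided by $\dim\mathcal A$;
\item the {\em height} is the logarithm of the largest of $|\Delta|$ and the absolute row sums of $e^*$.
\end{itemize}
An encoding into $\Q^M$ is an {\em algorithm with $M$ products}. Compositions, direct products and tensor products of encodings are encodings. When one encoding is followed by copies of another, the rates multiply, the heights at most add, and the second weight enters multiplied by the first rate. A nonzero integer multiple of an encoding is an encoding. So we may describe steps by rational matrices, and compute integer multiples of them.

Put $G_d=(\Z/d)^*$. The next lemma is a form of Rader's reduction for arbitrary sizes. As in Winograd's algorithms, the decoder is only used to precompute ${\bf H}$.
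\begin{quote}
{\bf Lemma 1:} Suppose that algorithms for the algebras $\Q[G_d]$, $d\mid N$, have altogether $M$ products and use $A$ additions. Then there is a nested $N$-point DFT algorithm with at most $M$ multiplications and $2A+M+O(N\log N)$ additions.
\end{quote}
{\em Proof:} Let $\zeta$ be the root of unity defining ${\bf F}$, and put
\begin{equation}\label{form}
B(v,v')=\sum_{i,j}v_iv'_j\zeta^{ij},\qquad v,v'\in\Q^N.
\end{equation}
Choose primitive roots $\zeta_d$ multiplicatively over the prime powers in $d$. Each index $i$ corresponds to one pair $(d,g)$, $g\in G_d$, with $\zeta^i=\zeta_d^g$. So $v$ is a list of elements $\alpha_d(v)\in\Q[G_d]$. The algebra $\Q[G_d]$ acts on $K_d$ through the Galois group, and
\[
B(v,v')=\sum_{d\mid N}\alpha_d(v)\cdot v'(\zeta_d),\qquad v'(z)=\sum_jv'_jz^j.
\]

We construct module isomorphisms $\nu_d:K_d\to\Q[G_d]$, with $\nu_1$ the identity. For $d=p^f$, let $\eta_l\in\Q[G_d]$ be the average of the kernel of $G_d\to G_{p^l}$. Put
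\[
\nu_d(\zeta_p^g)=\eta_1g,\qquad \nu_d(\zeta_{p^l}^g)=(\eta_l-\eta_{l-1})g\quad(2\le l\le f),
\]
and eliminate $1$ by the relation $1=-\sum_{g\in G_p}\zeta_p^g$. The remaining linear relations among the roots are spanned by sums over cosets of the $p$-th roots of unity, and these are sent to zero. The map is equivariant. It is onto because $\eta_f=1$, hence bijective. For general $d$ take tensor products.

Let $\beta_d(v')=\nu_d(v'(\zeta_d))$. When $N$ is a prime power, all the $N\beta_d(v')$ are obtained by summing over cosets, scaling by powers of $p$, and accumulating from level $l=1$ upwards. The sizes of the levels form geometric series. Hence this takes $O(N)$ additions and $O(N)$ scalings by integers of $O(\log N)$ bits. In general the map $v'\mapsto(\beta_d(v'))_d$ is a Kronecker product of such square matrices, so a multiple of it costs $O(N\log N)$ additions.

Now $B(v,v')=\sum_d\nu_d^{-1}\bigl(\alpha_d(v)\beta_d(v')\bigr)$. Inserting the given algorithms $e_d$ we get
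\[
B(v,v')=\sum_{d,j}h_{dj}\,\bigl(e_d\alpha_d(v)\bigr)_j\,\bigl(e_d\beta_d(v')\bigr)_j,
\]
where $h_{dj}$ is the image under $\nu_d^{-1}$ of the $j$-th column of $e_d^*/\Delta_d$. This is (\ref{ehd}), with ${\bf E}$ obtained by transposition and the common denominator moved into ${\bf H}$. \QED

\section{Optimization of polynomial products}\label{poly}

\subsection{Basic algorithms}

Three classical encodings are needed.

{\em Interpolation} \cite{toom}. The algebra $K_m[x]/(x^T)$, of dimension $n$, is generated by $\zeta_m+x$, whose minimal polynomial is $\Phi_m^T$. Write its elements as polynomials of degree less than $n$ in this generator, and evaluate them at $1,\dots,2n-1$. This is an algorithm with $2n-1$ products. By Cramer's rule its weight and height are $n^{O(1)}$.

{\em Polynomial transform} \cite{nuss}. For powers of two $t'\le t$, the roots of $\omega^{t'}+1$ in $K_{2t}=\Q[\omega]/(\omega^t+1)$ are powers of $\omega$. Evaluation at these roots by the radix-2 FFT is an isomorphism $K_{2t'}\otimes K_{2t}\to K_{2t}^{t'}$ of weight $\log t'$. Its inverse has entries $0$ and $\pm1/t'$.

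{\em Kronecker substitution.} The substitution $\omega=z$, $x=z^{2t}$ encodes $K_{2t}[x]/(x^T)$ into $\Q[z]/(z^{2tT})$. It has rate $2$, uses no additions, and has height at most $1$.

\subsection{From one dimension to many}

The usual mapping of a polynomial product into $k$ dimensions pads each of them, and multiplies the amount of data by $2^k$. The next lemma pays the factor $2$ only once. Throughout, $u_0\ge100$ is a sufficiently large absolute constant.
\begin{quote}
{\bf Lemma 2:} Let $u\ge u_0$, $1\le k\le u$ and $L\ge u^{7k+3}$ be integers. Let $R=K_{m_0}$, where $m_0$ is squarefree and the sum of its prime divisors is at most $u$. Then $R[z]/(z^L)$ has an encoding into copies of $K_{2t}[x]/(x^{T'})$, where $t\le2L^{1/k}$ is a power of two and $T'\le7u^2$. Its rate is $2+O(1/u)$ and its weight is $u^{O(1)}\log t$. For $R=\Q$ its height is also $u^{O(1)}\log t$.
\end{quote}
{\em Proof:} Let $\nu=\lfloor\log(L/u^2)\rfloor$. Write $2^\nu=t_1\cdots t_k$ with exponents differing by at most one, and put $t=\max t_i$. Then $u^6\le t_i\le2L^{1/k}$. By Ingham's theorem \cite{ing}, the interval $(y-y^{2/3},y)$ contains at least $y^{1/2}$ primes for all large $y$. So there are distinct primes $q_i$ with $t_i(1-u^{-2})\le q_i<t_i$. Put
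\[
n=q_1\cdots q_k,\qquad T=\lceil L/n\rceil,\qquad T'=2T+3k+u+1.
\]
Then $u^2\le T\le3u^2$, $T'\le7u^2$, and
\begin{equation}\label{rate}
t_1\cdots t_kT'=(2+O(1/u))L.
\end{equation}
After padding, it suffices to multiply modulo $z^{nT}$. We first treat $R=\Q$.

{\em Two expansions.} Consider the ring
\[
\mathcal C=\Q[x][y_1,\dots,y_k]\big/\bigl(y_i^{t_i}-xy_i^{t_i-q_i}+1,\ i=1,\dots,k\bigr).
\]
It is free over $\Q[x]$, with basis $\prod y_i^{a_i}$, $0\le a_i<t_i$.

For integers $p\ge1$ and $f$, let $\gamma_{p,f}\in1+X\Q[[X]]$ be the solution of $\gamma^p=1-X\gamma^f$. Lagrange inversion gives, for $m\ge1$,
\begin{equation}\label{lag}
[X^m]\,\gamma_{p,f}^{\,a}=\frac{(-1)^m}{m!}\cdot\frac ap\prod_{l=1}^{m-1}\Bigl(\frac{a+fm}{p}-l\Bigr).
\end{equation}
We only use $p,|f|,a\le t$ and $m=O(u^2)$. For fixed $p$ and $f$, these coefficients have a common denominator and numerators of $u^{O(1)}\log t$ bits.

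Substitution into the defining relations shows that
\begin{equation}\label{inf}
x\mapsto z^n,\qquad y_i\mapsto z^{n/q_i}\gamma_i,\qquad
\gamma_i=\gamma_{q_i,\,q_i-t_i}\bigl(z^{-t_in/q_i}\bigr)
\end{equation}
is a ring homomorphism $\mathcal C\to\Q((1/z))$. Likewise, with $\omega_i^{t_i}=-1$,
\begin{equation}\label{zero}
y_i\mapsto\omega_i\,\gamma_{t_i,\,t_i-q_i}\bigl(x\omega_i^{t_i-q_i}\bigr)
\end{equation}
is a homomorphism $\mathcal C/(x^{T'})\to(K_{2t_1}\otimes\cdots\otimes K_{2t_k})[x]/(x^{T'})$. It is an isomorphism, since its matrix is the identity modulo $x$.

Put $d_0=n(T+k)$. By the Chinese Remainder Theorem, each integer $d$ with $kn<d\le d_0$ has a unique representation
\[
d=jn+\sum_ia_i(d)\,n/q_i,\qquad 0\le a_i(d)<q_i,
\]
and here $0\le j\le T+k$. Let $\phi_d=x^j\prod y_i^{a_i(d)}$. Its image under (\ref{inf}) is $z^d$ plus lower terms. So the first step below is a triangular system with unit diagonal.
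\begin{quote}
{\bf Algorithm 1:}

Task: Encode a polynomial $a(z)$ of degree less than $nT$.

1. Find the combination $\tilde a$ of the $\phi_d$, $kn<d\le d_0$, whose image under (\ref{inf}) agrees with $z^{d_0}a(1/z)$ in all degrees above $kn$.

2. Apply (\ref{zero}) to $\tilde a$.

3. Apply polynomial transforms in $k-1$ dimensions, leaving one of length $t$.
\end{quote}

{\em Correctness.} Under (\ref{inf}), the product $\tilde a\tilde b$ agrees with $z^{2d_0}(ab)(1/z)$ in all degrees above $2d_0-nT$. Hence it determines $ab$ modulo $z^{nT}$ linearly. Before reduction, the exponent of $y_i$ in $\tilde a\tilde b$ is at most $2q_i-2$. For $t_i\le l\le2q_i-2$, the relation
\[
y_i^l=xy_i^{l-q_i}-y_i^{l-t_i}
\]
reduces it in a single step. Thus the coordinates of $\tilde a\tilde b$ have degree at most $2(T+k)+k<T'$ in $x$, and reduction modulo $x^{T'}$ loses nothing. Steps 2 and 3 are isomorphisms. So Algorithm 1 is an encoding, and its rate is given by (\ref{rate}).

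{\em Additions.} On the span of the $z^d$, $kn<d\le d_0$, define $\Gamma_iz^d=z^d\gamma_i^{a_i(d)}$, dropping terms of degree at most $kn$. The map $\Gamma_i$ changes exponents by multiples of $n/q_i$, so it preserves $a_l(d)$ for $l\ne i$. Therefore the matrix to be inverted in step 1 is $\Gamma_1\cdots\Gamma_k$.

The matrix $U_i=I-\Gamma_i$ lowers degrees by more than $n$. It has at most $T$ nonzero entries in each column, all given up to sign by (\ref{lag}). Hence $\Gamma_i^{-1}=\sum_{l<T}U_i^l$, and Horner's rule computes an integer multiple of it with $u^{O(1)}\log t$ additions per sample. Step 2 substitutes one variable at a time. Each substitution has at most $T'$ nonzero entries in a column, again from (\ref{lag}). Step 3 has weight at most $k\log t$. Since $k\le u$, the weight is as claimed.

{\em Height.} The decoder first inverts step 3 and the $k$ substitutions of step 2. Each substitution is the identity modulo $x$, so its inverse is a geometric series with $T'$ terms. The decoder then applies (\ref{inf}) and reads the degrees in $(2d_0-nT,2d_0]$. A basis monomial has degree at most $n(T'+2k)$ in $z$, so only $O(u^2)$ terms of each $\gamma_i$ occur. There are $O(k)$ matrices in all, of order at most $t^kT'$, with entries and common denominators of $u^{O(1)}\log t$ bits. The scale factor of the encoding obeys the same bound. This proves the lemma for $R=\Q$.

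{\em Coefficients in $R$.} For each prime $r\mid m_0$ put
\[
f_r(y)=\frac{x\,\Phi_r(y)+(y-1)(y-2)\cdots(y-r+1)}{x+1}.
\]
It is monic over $\mathcal O=\Q[x,1/(x+1)]$. Let $\mathcal R$ be the tensor product over $\mathcal O$ of the rings $\mathcal O[y]/(f_r)$. The coefficients of $f_r$ are linear in $x/(x+1)$. So the structure constants of $\mathcal R$, multiplied by $(x+1)^u$, are polynomials of degree at most $u$.

At $x=\infty$ we have $f_r=\Phi_r$, and at $x=0$ the polynomial $f_r$ has distinct rational roots. By Hensel's lemma, the algebra with these structure constants is isomorphic to $R[[1/x]]$ over $\Q[[1/x]]$, and to $\Q[[x]]^{\dim R}$ over $\Q[[x]]$. Both isomorphisms act on one factor $r$ at a time. Truncated at order $T'$, each factor is a rational matrix of order $u^{O(1)}$. By Newton's iteration and Cramer's rule, it and its inverse have entries of $u^{O(1)}$ bits. Applying all of them costs $u^{O(1)}$ additions per sample.

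Now work in $\mathcal R\otimes_{\Q[x]}\mathcal C$. Before step 1, apply the inverse of the first isomorphism to $z^{d_0}a(1/z)$, with $x=z^n$. Run Algorithm 1 on each coordinate, and then apply the second isomorphism. The coordinates of $(x+1)^u\tilde a\tilde b$ are polynomials of degree at most $2T+3k+u<T'$. So the proof of correctness is unchanged, and so is the rate. \QED

\subsection{Complete algorithms}

\begin{quote}
{\bf Corollary 1:} (a) Let $u$ and $R$ be as in Lemma 2, and let $u^{10}\le L\le2^u$. Then $R[z]/(z^L)$ has an algorithm of rate at most $4+O(1/u)$ and weight $u^{O(1)}$. For $R=\Q$ this holds for all $L\le2^u$, with height $u^{O(1)}$.

(b) For every $\varepsilon>0$, $\Q[z]/(z^L)$ has an algorithm of rate $O_\varepsilon(1)$, with weight and height $O_\varepsilon(\log^{1+\varepsilon}L)$.

(c) $\Q[z]/(z^L)$ has an algorithm with rate, weight and height $O(\log L)$.
\end{quote}
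{\em Proof:} For (a), take $k=\lfloor(\log_uL-3)/7\rfloor$ in Lemma 2. Then $t\le2u^{17}$, and interpolation finishes the work. If $R=\Q$ and $L<u^{10}$, interpolate directly.

For (b) and (c), apply Lemma 2 with $k=u$, followed by Kronecker substitution. This round has rate at most $5$, and weight and height $u^{O(1)}\log L$. It replaces $L$ by
\[
2tT'\le28u^2L^{1/u}\le L^{2/u}.
\]
Repeat it with the same $u$ until the length is below $u^{7u+3}\le2^{u^2}$. Then use (a) with $u^2$ in place of $u$.

For $u=\max(u_0,\lceil\log^\delta L\rceil)$ there are $O(1/\delta)$ rounds, and a small $\delta$ gives (b). For $u=u_0$, after $j$ rounds the data have grown at most $5^j$ times, while the logarithm of the length is at most $50^{-j}\log L$. Summing the geometric series gives (c). \QED

\section{Multidimensional polynomial products}\label{multi}

The groups $G_d$ are in general not cyclic. As in \cite{stas}, common factors of their dimensions are removed by polynomial transforms. Here the radices can be large. For a prime $r$ define
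\[
X_r:\Q[\Z/r]\otimes K_r\to K_r^r,\qquad (X_rf)_j=\sum_i\zeta_r^{ij}f_i.
\]
This is an isomorphism of algebras, given by an integer matrix of order $r(r-1)$.
\begin{quote}
{\bf Lemma 3:} (a) A nonzero multiple of $X_r$ can be computed with $O_\varepsilon(r^2\log^{1+\varepsilon}r)$ additions.

(b) For some nonzero integer $\Delta$ of $O(\log r)$ bits, $\Delta X_r$ can be computed with $O(r^2\log r)$ operations, each an addition or a multiplication by an integer of $O(\log r)$ bits.
\end{quote}
{\em Proof:} A Hankel matrix of order $L$ with entries $0,1$ is the matrix of a form $\theta(ab)$, where $\theta$ is a functional on $\Q[z]/(z^{2L})$ with coefficients $0,1$. For any algorithm for this algebra, $\Delta$ times the matrix is a submatrix of $e^{\sf T}\operatorname{diag}(\theta e^*)\,e$. The bit length of the diagonal entries exceeds the height by at most $O(\log L)$. For $L=2r^2$, Corollary 1(b) and (c) give the two stated costs.

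Let $r$ be odd, and use Bluestein's identity \cite{blu}, $ij=((i+j)^2-i^2-j^2)/2$ modulo $r$. Represent elements of $K_r$ by $r$ coefficients, and reduce modulo $\Phi_r$ only at the end. The two outer factors are then permutations. The middle one carries the coefficient of $\zeta_r^a$ in input $i$ to the coefficient of $\zeta_r^{-b}$ in output $j$ exactly when $a+b+(i+j)^2/2\equiv0$ modulo $r$. With indices $2ri+a$ and $2rj+b$, this is a submatrix of a Hankel matrix as above. \QED

\begin{quote}
{\bf Lemma 4:} A tensor product of algebras $\Q[\Z/\rho_i]$ or $K_{\rho_i}$, with prime powers $\rho_i$, has an encoding of rate $1$ into a product of fields $K_m$, $m\mid\operatorname{lcm}(\rho_i)$. Its weight is $O_\varepsilon(\sum_i\log^{1+\varepsilon}\rho_i)$.
\end{quote}
{\em Proof:} Polynomial reductions split $\Q[\Z/r^a]$ into $\prod_{b\le a}K_{r^b}$ with $O(1)$ additions per sample. It remains to merge pairs of fields belonging to the same prime, by the isomorphisms
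\[
K_{r^b}\otimes K_{r^a}\to K_{r^a}^{\varphi(r^b)},\qquad 1\le b\le a.
\]
Pad the first index to length $r^b$, take the DFT over $K_{r^a}$, and keep the outputs with indices prime to $r$. The radix-$r$ FFT does this in $b$ stages. A stage consists of copies of $X_r$ and multiplications by powers of $\zeta_{r^a}$. The latter cost $O(1)$ additions per sample, and Lemma 3(a) applies to the former. \QED

Replacing $K_m$ by a cyclic convolution of length $m$ would lose the unbounded factor $m/\varphi(m)$. This is the reason for the coefficient ring $R$ in Lemma 2.
\begin{quote}
{\bf Lemma 5:} As $m\to\infty$, the field $K_m$ has algorithms (a) of rate at most $8+o(1)$ and weight $\log^{O(1)}m$, and (b) of rate $O_\varepsilon(1)$ and weight $O_\varepsilon(\log^{1+\varepsilon}m)$.
\end{quote}
{\em Proof:} Let $m_0$ be a squarefree divisor of $m$, and put $R=K_{m_0}$, $L=2m/m_0$. Every basis element of $K_m$ is a power $\zeta_m^j$, $0\le j<m/m_0$, times an $m_0$-th root of unity. Collect terms with equal $j$, and reduce their coefficients to the basis of $R$, one prime at a time. This encodes $K_m$ into $R[z]/(z^L)$ with rate
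\begin{equation}\label{loss}
2\prod_{r\mid m,\ r\nmid m_0}\frac r{r-1}.
\end{equation}
Each prime costs at most $m$ additions. There are $O(\log m/\log\log m)$ primes and $m/\varphi(m)=O(\log\log m)$, so the weight is $O(\log m)$.

For (a), put $u=\lceil\log^3m\rceil$, and let $m_0$ be the product of the prime divisors of $m$ up to $\log^{3/2}m$. Suppose that $L<u^{10}$. The primes up to $\frac14\log m$ have product at most $\sqrt m$, so for large $m$ at least $31$ prime divisors of $m_0$ exceed $\frac14\log m$. Removing $31$ of them from $m_0$ makes $L\ge u^{10}$. In either case (\ref{loss}) is $2+o(1)$, and Corollary 1(a) applies.

For (b), let $m_0$ be the product of the prime divisors up to $\log^\delta m$. By Mertens' theorem, (\ref{loss}) is $O(1/\delta)$. As $\log m_0\le2\log^\delta m$, part (a) gives an algorithm for $R$ of bounded rate, whose weight is $O(\log m)$ for a small fixed $\delta$. Take its tensor product with the algorithm of Corollary 1(b). \QED

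\section{Arithmetical complexity}\label{arith}

\subsection{Lower bound on the number of additions}

Let $\mu(N)$ be the least number of irrational entries of ${\bf H}$ in (\ref{ehd}). Formula (\ref{mu}) in the appendix shows that $\mu(N)<2N$, and that $\mu(N)=(2-o(1))N$ for prime powers. Let $\lambda(N)$ be the exponent of the group $G_N$.
\begin{quote}
{\bf Theorem 1:} There is an absolute constant $c>0$ with the following property. Let $N\ge3$, $N\not\equiv2\pmod4$. A nested $N$-point DFT algorithm with at most $\mu(N)+s$ irrational multipliers uses at least
\[
c\,\frac{\varphi(\lambda(N))^2}{s+1}
\]
additions.
\end{quote}
For powers of two $N\ge8$ we have $\varphi(\lambda(N))=N/8$, and for all prime powers it is $\Omega(N/\log\log N)$. In particular, a nested algorithm for a power of two with $O(N\log N)$ additions exceeds Winograd's bound by $\Omega(N/\log N)$ multiplications. The proof is in appendix \ref{lower}.

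\subsection{Algorithms for all sizes}

\begin{quote}
{\bf Theorem 2:} For every $N$ there are nested DFT algorithms with

(a) at most $(8+o(1))N$ multiplications and $N\log^{O(1)}N$ additions;

(b) $O_\varepsilon(N)$ multiplications and $O_\varepsilon(N\log^{1+\varepsilon}N)$ additions, for any fixed $\varepsilon>0$.

Every multiplier is real or purely imaginary.
\end{quote}
{\em Proof:} The algebras $\Q[G_d]$, $d\mid N$, have total dimension $N$. Lemma 4 splits them into fields $K_m$, $m\le N$, with weight $O_\varepsilon(\log^{1+\varepsilon}N)$. For (a), use interpolation when $m\le\log N$, and Lemma 5(a) otherwise. For (b), use Lemma 5(b). Lemma 1 then gives the operation counts.

The splitting is an isomorphism of algebras, up to a rational factor on each field. So each column of the decoder lies in one field factor of $\Q[G_d]$. On this factor $-1\in G_d$ acts as a sign, and under $\nu_d^{-1}$ this action is complex conjugation. \QED

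\subsection{Sizes with $O(N\log N)$ additions}

As in \cite{stas}, products of primes $q$ whose numbers $q-1$ share many factors are especially favourable. A mild smoothness condition is enough, and it is known to hold for many primes.
\begin{quote}
{\bf Theorem 3:} Let $N$ be the product of all primes $q\le y$ for which $q-1$ has no prime divisor above $y^{0.31}$. As $y\to\infty$, we have $N\to\infty$, and there is a nested $N$-point DFT algorithm with $O(N)$ multiplications and $O(N\log N)$ additions.
\end{quote}
The proof is in appendix \ref{special}.

\section{Conclusion}

For prime power sizes, the large addition counts of minimal nested algorithms are unavoidable, and they persist well beyond the minimum. They disappear, for every size, once about $8N$ multiplications are allowed. The constructions are asymptotic, and no advantage is claimed for practical sizes.

Three questions remain. The least number of multiplications per sample compatible with quasi-linear additions is located only between $2$ and $8$. The factor $\log^\varepsilon N$ in Theorem 2(b) is removed only for the sizes of Theorem 3. Finally, Theorem 1 says nothing about algorithms with several stages of multiplications.

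\appendix
\section{Proofs}\label{proofs}

\subsection{Theorem 1}\label{lower}

Let $K$ be a number field of degree $n$. Suppose that rational linear forms on $K$ satisfy
\begin{equation}\label{tri}
\Tr(abc)=\sum_{j\in J}u_j(a)\,u'_j(b)\,u''_j(c),\qquad |J|=2n-1+s.
\end{equation}
Put $\sigma=s+1$, and write $u_S=(u_j)_{j\in S}$. For $a\ne0$ the form $\Tr(abc)$ in $b,c$ has rank $n$, so at least $n$ of the $u_j(a)$ are nonzero. Hence any $n+s$ of the forms $u_j$ have rank $n$, and
\begin{equation}\label{rank}
\operatorname{rank}u_S\ge\min(n,|S|-s).
\end{equation}
\begin{quote}
{\bf Lemma 6:} For $n\ge2$ there are $\xi\in K\setminus\Q$, rational numbers $x_j$, and a subspace $K'\subset K$ of codimension $O(\sigma)$ such that
\begin{equation}\label{disp}
u_j(\xi a)=x_ju_j(a)\qquad(a\in K',\ j\in J).
\end{equation}
\end{quote}
{\em Proof:} Given $\xi$, say that $u$ has {\em defect} at most $\delta$ on $S\subset J$ if relations (\ref{disp}) hold for $j\in S$ on a subspace of codimension at most $\delta$. Use the same term for $u'$ and $u''$. Defects add under disjoint unions, and the defect on $S$ is at most $|S|$. We need two facts, both symmetric in the three families.

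(i) {\em Suppose that $a\ne0$, $u_Z(a)=u_Z(\xi a)=0$, and $|Z|\ge n-\delta$. Then $u'$ and $u''$ have defect at most $2(s+\delta)$ on $J\setminus Z$.}

Indeed, the identity $\Tr(a\cdot\xi b\cdot c)=\Tr(\xi a\cdot b\cdot c)$ gives, for every $b$,
\[
\sum_{j\notin Z}\bigl[u_j(a)u'_j(\xi b)-u_j(\xi a)u'_j(b)\bigr]u''_j=0.
\]
The forms $u''_j$, $j\notin Z$, have rank $n$, as they represent $\Tr(abc)$. There are at most $n+s+\delta$ of them, so their space of relations has dimension at most $s+\delta$. Therefore all the brackets vanish for $b$ in a subspace of codimension at most $s+\delta$. This is the required relation wherever $u_j(a)\ne0$. At most $s+\delta$ indices outside $Z$ have $u_j(a)=0$, which proves (i).

(ii) {\em Suppose that $u$ has defect at most $\delta$ on $S$, and $|S|\ge n-\delta-1$. Then $u'$ and $u''$ have defect $O(\delta+\sigma)$ on $J\setminus S$.}

We may assume $\delta<n$. Take $Z\subset S$ with $|Z|=n-\delta-1$. The subspace on which the relations hold contains an $a\ne0$ with $u_Z(a)=0$. Then $u_Z(\xi a)=0$, and (i) applies.

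Now fix any set $Z$ of $n-2$ indices. Choose linearly independent $a_0,a_1$ in the kernel of $u_Z$, and put $\xi=a_1/a_0$. By (i), $u'$ has defect $O(\sigma)$ on $J\setminus Z$. By (ii), both $u$ and $u''$ have defect $O(\sigma)$ on $Z$. By (ii) applied to $u''$, the family $u$ has defect $O(\sigma)$ on $J\setminus Z$ as well. \QED

\begin{quote}
{\bf Lemma 7:} There are absolute constants $c_1,c_2>0$ with the following property. Let $\sigma\le c_1n$, and let $\Lambda\subset K$ be a lattice of rank $n$ on which all $u_j$ take integer values. Then for some $S\subset J$ the torsion subgroup of $\Z^S/u_S(\Lambda)$ has order at least $2^{c_2n^2/\sigma}$.
\end{quote}
{\em Proof:} Let $\delta\ge1$, $\delta=O(\sigma)$, bound the codimension in Lemma 6. If $x_j=x$ for all $j\in S$, then $u_S$ vanishes on $(\xi-x)K'$, and $|S|\le\delta+s$ by (\ref{rank}). So, for small $c_1$, no value is taken by half of the $x_j$.

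Consequently there is a smallest $2$-adic ball containing more than half of the $x_j$. Each of its two halves, and its complement, contains at most $|J|/2$ of them. A rational affine substitution makes the ball equal to $\Z_2$. The substitutions $1-x$ and $1/x$ generate all permutations of the three parts. Move the least populated part to the outside of $\Z_2$.

Such substitutions preserve (\ref{disp}) for the indices at which the new $x_j$ is finite. Indeed, on replacing $\xi$ by $(\alpha\xi+\beta)/(\alpha'\xi+\beta')$, one replaces $K'$ by $(\alpha'\xi+\beta')K'$. Let $\mathcal O$ now be the ring of rationals with odd denominators. We have obtained disjoint sets $S_0,S_1$, with $x_j\in i+2\mathcal O$ for $j\in S_i$, and by (\ref{rank})
\begin{equation}\label{two}
\operatorname{rank}u_{S_0}+\operatorname{rank}u_{S_1}\ge\tfrac23|J|-2s\ge\tfrac43n-2\sigma.
\end{equation}

Put $S=S_0\cup S_1$ and $Y=u_S(K)\cap\mathcal O^S$. Let $Y_i$ be the projection of $Y$ to $\mathcal O^{S_i}$, and let $\bar Y_i=\Q Y_i\cap\mathcal O^{S_i}$. The module
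\[
P=(\bar Y_0\oplus\bar Y_1)/Y
\]
is torsion free, hence free. By (\ref{two}) its rank $g$ is at least $n/3-2\sigma$. Define $\pi:Y\to P$ by $\pi(y_0,y_1)=(0,y_1)$. Its cokernel is $\bar Y_0/Y_0\oplus\bar Y_1/Y_1$.

Put $k=\lfloor g/(4\delta)\rfloor$, which is positive for small $c_1$. Choose $f\in\Z[x]$ of degree less than $2k$, with $f\equiv0$ modulo $x^k$ and $f\equiv1$ modulo $(x-1)^k$. Let $X=\operatorname{diag}(x_j)_{j\in S}$. If $a,\xi a,\dots,\xi^{2k-1}a\in K'$, then $f(X)u_S(a)=u_S(f(\xi)a)$. So $Y$ has a direct summand $Y'$, of corank at most $2k\delta$, with $f(X)Y'\subset Y$.

For $y=(y_0,y_1)\in Y'$ we have $f(X)y\equiv(0,y_1)$ modulo $2^k\mathcal O^S$. Both vectors lie in $\bar Y_0\oplus\bar Y_1$, so $\pi(Y')\subset2^kP$. Thus the image of $\pi$ in $P/2^kP$ has at most $2k\delta$ generators, and
\[
|\bar Y_0/Y_0|\cdot|\bar Y_1/Y_1|\ge2^{k(g-2k\delta)}\ge2^{kg/2}.
\]
Finally, $\mathcal O\,u_{S_i}(\Lambda)$ is a submodule of $Y_i$ of the same rank. So for one $i$ the torsion subgroup of $\Z^{S_i}/u_{S_i}(\Lambda)$ has order at least $2^{kg/4}$. \QED

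\medskip
{\em Proof of Theorem 1:} We isolate one field by the substitution method, as in \cite{w79,as}, and keep track of the rows of ${\bf D}$.

The group $G=G_N$ acts on $V=\Q^N$ by multiplying indices, and on $K_N$ as the Galois group. The form (\ref{form}) is $\Q[G]$-bilinear. Write $\Q[G]=\prod_\chi F_\chi$, with one field for each Galois class of characters. By the normal basis theorem, $K_N$ contains each $F_\chi$ once, and its trivial component is $\Q$. So $B$ is the direct sum of nondegenerate $F_\chi$-bilinear forms on the components $V_\chi\cong F_\chi^{m_\chi}$ of $V$. Each of these forms is a sum of $m_\chi$ products in $F_\chi$. Interpolation therefore gives the inequality $\le$ in
\begin{equation}\label{mu}
\mu(N)=\sum_{\chi\ne1}m_\chi(2\dim F_\chi-1).
\end{equation}

Take any nested algorithm, and write $B(v,v')=\sum_jh_ju_j(v)u'_j(v')$, where the $u_j$ are the rows of ${\bf D}$. Let $J_0$ index the irrational $h_j$. Let $W$ be a sum of some $V_\chi$, $\chi\ne1$, of dimension $w$ and of length $\ell$ as a module. A value of $B$ with an argument in $W$ is rational only if it is zero. Hence the $u_j$, $j\in J_0$, span the dual of $W$.

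Choose a basis among them. Some $\ell$ vectors of the dual basis generate $W$ as a module. Let $J_1$ index the $w-\ell$ basis forms that vanish on these generators. Suppose that $v'\in W$ is annihilated by all $u'_j$, $j\in J_0\setminus J_1$. Then $B(v,v')=0$ for each generator $v$, hence for all $v\in W$, and so $v'=0$. Thus there is a set $J_2\subset J_0\setminus J_1$ of $w$ indices whose forms $u'_j$ are independent on $W$. In particular $|J_0|\ge2w-\ell$. Taking all $\chi\ne1$ completes the proof of (\ref{mu}).

Since $N\not\equiv2\pmod4$, there is a primitive character $\chi_0$ modulo $N$ of order $\lambda(N)$: take a primitive character of maximal order for each prime power in $N$. Put $K=F_{\chi_0}$, of degree $n=\varphi(\lambda(N))$. As $V\cong\bigoplus_{d\mid N}\Q[G_d]$, we have $m_{\chi_0}=1$. Identify $V_{\chi_0}$ and the $\chi_0$-component of $K_N$ with $K$, so that $B(a,b)=ab$ there.

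Apply the construction above to the sum $W$ of all $V_\chi$ with $\chi\ne1,\chi_0$. By (\ref{mu}), the set $J=J_0\setminus(J_1\cup J_2)$ has at most $2n-1+s$ elements. Extend the forms $u_j$, $j\in J_1$, by coordinate functions to a basis of the dual of $V_1\oplus W$, where $V_1$ is the trivial component. Let ${\bf D}_1$ be the integer matrix with these rows. Its kernel $U\subset V$ projects isomorphically onto $V_{\chi_0}=K$. Obtain $U'$ from the forms $u'_j$, $j\in J_2$, in the same way.

For $c\in K$, choose a $\Q$-linear map $\psi_c:\mathbb C\to\Q$, depending linearly on $c$, which is $a\mapsto\Tr(ac)$ on the $\chi_0$-component of $K_N$ and zero on its other components. Apply $\psi_c$ to the algorithm restricted to $U\times U'$. Only terms with $j\in J$ survive. After padding with zero terms we have an identity (\ref{tri}).

Put $\Lambda=U\cap\Z^N$. For $S\subset J$, the map $y\mapsto(y,0)$ embeds $\Z^S/u_S(\Lambda)$ into the cokernel of the matrix formed by the rows $u_S$ and ${\bf D}_1$. The order of the torsion subgroup of this cokernel divides every nonzero minor of maximal size. If ${\bf D}$ is computed with $A$ additions, every minor formed from its rows and coordinate rows is at most $2^A$ in absolute value, because an addition at most doubles the largest minor \cite{morg}. For $\sigma\le c_1n$, Lemma 7 therefore gives $A\ge c_2n^2/\sigma$. For $\sigma>c_1n$ it suffices to note that the algorithm has at least $N-1\ge n$ additions, since an output depends on all inputs. \QED

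\subsection{Theorem 3}\label{special}

A {\em shear} adds an integer multiple of one coordinate to another. In a high Kronecker power, the size of this multiple stops mattering. The proof uses the concentration of indices near their mean level, a familiar device for Kronecker powers; compare \cite{ye}.
\begin{quote}
{\bf Lemma 8:} Let $U$ be a shear of order $W$ whose coefficient $c\ne0$ has at most $b\ge2$ bits. If $\kappa=m/W\ge b^3$, then a nonzero multiple of $U^{\otimes m}$ can be computed with $O(\kappa)$ additions per sample.
\end{quote}
{\em Proof:} Samples are indexed by words of length $m$. Let the level $l$ of a word be the number of its letters equal to the target coordinate of $U$. It has mean $\kappa$ and variance at most $\kappa$. The direct method, one factor at a time, updates a sample of level $l$ exactly $l$ times. The entries of $U^{\otimes m}$ leading from level $l$ to level $l'$ vanish for $l'<l$. Otherwise they are $c^{l'-l}$ times the corresponding entries for the coefficient $1$.

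Put $l_-=\lfloor\kappa-\kappa/b\rfloor$ and $l_+=\lceil\kappa+\kappa/b\rceil$. Multiply the inputs of level $l\le l_+$ by $c^{l_+-l}$, and set the others to zero. Apply the direct method for the coefficient $1$, and multiply the outputs of level $l'\ge l_-$ by $c^{l'-l_-}$. This gives the part of $c^{l_+-l_-}U^{\otimes m}$ with $l\le l_+$ and $l'\ge l_-$. The mean of $|l-l_\pm|$ is $O(\kappa/b)$, so the cost is $O(\kappa)$ per sample.

In the remaining part, both levels exceed $l_+$ or both are below $l_-$. Compute it by the direct method on these levels alone. By Chebyshev's inequality, the mean of $l\cdot{\bf1}_{|l-\kappa|>\kappa/b}$ is at most $b^2+b$. So this costs $O(b^3)$ per sample. Multiplying the result by $c^{l_+-l_-}$ costs a further $O(\kappa)$. \QED

\begin{quote}
{\bf Lemma 9:} Let $r$ be a prime above an absolute constant $r_0$, and put $k=\lceil r^{2.1}\rceil$. For every $m$, the algebra $\Q[\Z/r]^{\otimes m}$ has an encoding of rate $1$ and weight $O(m\log r)$ into a product of blocks, each a tensor product of at most $3k$ factors $K_r$ or $\Q[\Z/r]$.
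\end{quote}
{\em Proof:} We first compute $X=X_r$ in place, using other data as work space, as in \cite{bc}. Put $w=r(r-1)$. By Lemma 3(b), $\Delta X$ has a program with $S=O(w\log r)$ steps, $S\ge w$, each an integer combination of two earlier values. Take $p$ vectors of length $w$, where $p=O(\log r)$ is even and $(p-2)w\ge S$.

For two of these vectors $a,b$, the map $b\leftarrow b+\Delta Xa$ is a product of $O(S)$ shears. To see this, assign a coordinate of the other vectors to each step. Run the program, adding each result to its coordinate. Add the outputs to $b$, and undo the run. Then run it with the input terms omitted, subtract the outputs from $b$, and undo again. By linearity, the initial contents of the work space cancel.

We have $X^{-1}=\Pi X/r$, where the permutation $\Pi$ negates the index. The three steps
\[
b\leftarrow b+Xa,\qquad a\leftarrow a-X^{-1}b,\qquad b\leftarrow b+Xa
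\]
turn $(a,b)$ into $(-\Pi Xb/r,\,Xa)$. Perform each step on all $p/2$ pairs, removing the factor $\Delta$ or $r\Delta$ by one diagonal scaling before the step and one after it. Thus a multiple of $I_p\otimes X$ is a product of $O(pS)$ shears of order $W=pw$, permutations, and $O(1)$ diagonal matrices. All coefficients are integers of $O(\log r)$ bits.

Take the $k$-th Kronecker power of this product. Each diagonal matrix costs $O(k\log r)$ additions per sample. For $r>r_0$, Lemma 8 applies, and the shears cost $O(pS\cdot k/W)=O(k\log r)$. So a multiple of $X^{\otimes k}$ can be applied to any collection of at least $p^k$ vectors with $O(k\log r)$ additions per sample. Padding the last group of vectors loses at most a factor $2$.

Now split the factors $\Q[\Z/r]=\Q\times K_r$ one by one, at $O(1)$ additions per sample each. In each resulting block, stop when it has $k$ factors $K_r$, or when no factor is left to split. While at least $2k$ factors $\Q[\Z/r]$ remain, absorb $k$ of them by the isomorphism
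\[
X^{\otimes k}:\ \Q[\Z/r]^{\otimes k}\otimes K_r^{\otimes k}\to\bigl(K_r^{\otimes k}\bigr)^{r^k}.
\]
The other factors supply at least $r^k\ge p^k$ vectors. There are at most $m/k$ such passes. \QED

\medskip
{\em Proof of Theorem 3:} Friedlander \cite{fri} proved that, for each $\alpha>1/(2\sqrt e)=0.303\ldots$ and all large $y$, at least $c_\alpha y/\log y$ primes $q\le y$ have no prime divisor of $q-1$ above $y^\alpha$, where $c_\alpha>0$. Together with Chebyshev's bound, this gives $\log N=\Theta(y)$.

For $d\mid N$, write $G_d=\prod_{q\mid d}\Z/(q-1)$ as a product of cyclic groups of prime power orders $\rho$. Each order occurs at most $y/\rho$ times. Apply Lemma 4, with $\varepsilon=1$, to the factors for which $\rho\le r_0$ or $\rho$ is not prime. Over such $\rho$ the series $\sum\rho^{-1}\log^2\rho$ converges, so the weight is $O(y)$. For each prime $r>r_0$, apply Lemma 9 to the factors of order $r$. The total weight is $O(\log|G_d|)=O(y)$. All these encodings have rate $1$.

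Only primes $r\le y^{0.31}$ occur. So every resulting block is an algebra of the kind in Lemma 4, and the logarithm of its dimension is
\[
O\Bigl(\sum_{r\le y^{0.31}}r^{2.1}\log y\Bigr)=O(y^{0.961}\log y).
\]
Lemmas 4 and 5(b), with $\varepsilon=0.03$, give it an algorithm of bounded rate. Its weight is $O(y)$, since $0.961\cdot1.03<1$. Lemma 1 completes the proof. \QED

\begin{thebibliography}{99}
\bibitem{ct} J.W. Cooley, J.W. Tukey, ``An algorithm for the machine calculation of complex Fourier series'', Math. Comp., vol. 19, pp. 297--301, 1965.
\bibitem{w79} S. Winograd, ``On the multiplicative complexity of the discrete Fourier transform'', Adv. Math., vol. 32, pp. 83--117, 1979.
\bibitem{afw} L. Auslander, E. Feig, S. Winograd, ``The multiplicative complexity of the discrete Fourier transform'', Adv. Appl. Math., vol. 5, pp. 87--109, 1984.
\bibitem{w78} S. Winograd, ``On computing the discrete Fourier transform'', Math. Comp., vol. 32, pp. 175--199, 1978.
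\bibitem{toom} A.L. Toom, ``The complexity of a scheme of functional elements simulating the multiplication of integers'', Dokl. Akad. Nauk SSSR, vol. 150, pp. 496--498, 1963.
\bibitem{nuss} H.J. Nussbaumer, ``Fast Fourier transform and convolution algorithms'', Springer-Verlag, 1981.
\bibitem{stas} R.M. Stasi\'nski, ``Fast Discrete Fourier Transform algorithms requiring less than $O(N\log N)$ multiplications'', arXiv:2303.02647, 2023.
\bibitem{rader} C.M. Rader, ``Discrete Fourier transforms when the number of data samples is prime'', Proc. IEEE, vol. 56, pp. 1107--1108, 1968.
\bibitem{oai} OpenAI, ``An explicit power saving for the exact discrete Fourier transform'', preprint, github.com/openai/math, 2026.
\bibitem{ye} L. Ye, ``Depth--size tradeoffs for the Walsh--Hadamard transform'', arXiv:2612.27217, 2026.
\bibitem{hh} D. Harvey, J. van der Hoeven, ``Integer multiplication in time $O(n\log n)$'', Ann. of Math., vol. 193, pp. 563--617, 2021.
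\bibitem{cc} D.V. Chudnovsky, G.V. Chudnovsky, ``Algebraic complexities and algebraic curves over finite fields'', J. Complexity, vol. 4, pp. 285--316, 1988.
\bibitem{ran} H. Randriambololona, ``Bilinear complexity of algebras and the Chudnovsky--Chudnovsky interpolation method'', J. Complexity, vol. 28, pp. 489--517, 2012.
\bibitem{kkm} T. Kailath, S.-Y. Kung, M. Morf, ``Displacement ranks of matrices and linear equations'', J. Math. Anal. Appl., vol. 68, pp. 395--407, 1979.
\bibitem{morg} J. Morgenstern, ``Note on a lower bound of the linear complexity of the fast Fourier transform'', J. ACM, vol. 20, pp. 305--306, 1973.
\bibitem{ing} A.E. Ingham, ``On the difference between consecutive primes'', Quart. J. Math., vol. 8, pp. 255--266, 1937.
\bibitem{blu} L. Bluestein, ``A linear filtering approach to the computation of discrete Fourier transform'', IEEE Trans. Audio Electroacoust., vol. 18, pp. 451--455, 1970.
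\bibitem{as} A. Alder, V. Strassen, ``On the algorithmic complexity of associative algebras'', Theoret. Comput. Sci., vol. 15, pp. 201--211, 1981.
\bibitem{bc} M. Ben-Or, R. Cleve, ``Computing algebraic formulas using a constant number of registers'', SIAM J. Comput., vol. 21, pp. 54--58, 1992.
\bibitem{fri} J.B. Friedlander, ``Shifted primes without large prime factors'', in Number Theory and Applications (Banff, 1988), Kluwer, pp. 393--401, 1989.
\end{thebibliography}
\end{document}
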